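# Common-DAG Support from Noiseless Structural Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance experiments can force an edge into every acyclic model while a feedback model does without it. Li (2026) establishes this for a four-node family with correlated errors, where a two-parent bound also determines the whole graph. We give a shorter proof of the full theorem. Each contrast in the family is a symmetric product of two vectors. A coefficient matrix respects the intervention exactly when one of those vectors solves its noiseless structural equations away from the target. This criterion holds with or without cycles. Acyclicity reduces it to six linear equations, and substitution verifies the feedback model. The four-node proof needs no response matrix, discriminant or matrix inversion. A counting argument gives the extension to connected graphs.

## 1 Introduction

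An intervention on one structural error leaves the joint law of the other errors unchanged. When errors are correlated, several coefficient matrices can have this invariance on the same data. An edge is identified when all of them contain it. [1]

Li's main identification theorem concerns a chain u-to-x-to-v-to-w with a shortcut u-to-w. Three experiments and a two-parent bound at w leave two coefficient matrices with one support. A stable cyclic model explains the same experiments without the shortcut. The original proof extracts candidate columns of $(I-B)^{-1}$, decides which selections are acyclic, and inverts each selection to recover $B$. [1, Theorem 2]

We ask whether the coefficients can be read directly from the contrasts. They can, because the invariance condition says that a product of two linear forms vanishes. One of the forms must then vanish, and that requirement is linear in $B$.

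This observation has three uses. First, it lists all compatible DAGs through one triangular system. Second, it verifies the feedback model, whose residual laws then follow from the definition of compatibility. Third, it carries both conclusions to any downstream DAG attached at w. No result of [1] is assumed.

## 2 Model and related work

Consider $X=BX+\epsilon$ with $B$ real and zero on the diagonal. A nonzero $B_{ih}$ is an edge h-to-i. Put $W=I-B$. There is a control cell $0$ and one cell for each known target $j$. In cell $m$, the vector $X$ is centered Gaussian with positive-definite covariance $\Sigma_m$. We call $B$ *compatible* when $W$ is invertible and every target satisfies

$$
[W(\Sigma_j-\Sigma_0)W^\top]_{-j,-j}=0. \tag{1}
$$

The subscript $-j$ deletes coordinate $j$. A compatible $B$ generates the given experiments through the errors $\epsilon=WX$, whose covariances $W\Sigma_mW^\top$ are positive definite. Equation (1) states that $\epsilon_{-j}$ has the same law in cells $0$ and $j$.

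A matrix is *stable* when its spectral radius is below one. Acyclic matrices are stable, and stability makes $W$ invertible. We write $\mathbf e_j$ for a coordinate vector.

The closest work is Li's. The covariance family, the feedback coefficients and the conclusions of Section 4 come from that paper. So do the two reasons for discarding a candidate, an order conflict between x and v and a third parent at w. Li also uses the sufficient direction of our Proposition 1 to check the feedback model. Another version of the preprint treats a numerical member of the family, again by column extraction. Our contribution is to make the criterion an equivalence and use it in place of that machinery. Table 1 lists the replacements. [1, 2]

LLC turns experimental effects into linear equations for individual rows of $B$, with cycles and latent variables allowed. Equation (2) below has the form of its single-target constraint. Here the vector in the constraint is a factor of a covariance contrast. [3]

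The backShift method also works directly with transformed covariance differences in cyclic models. It requires them to be diagonal, whereas (1) leaves the target row and column free. Kivva et al. meet a related two-candidate ambiguity, as the roots of a quadratic, when confounding changes between two environments. [4, 5]

**Table 1. Proof steps and their replacements.**

| Step | Argument in [1] | Argument here |
|---|---|---|
| Two choices per target | Response factorization, matrix discriminant, square root and normalization | A product of linear forms vanishes |
| Acyclicity | Equivalence with a response-support graph, then completion of the untargeted column | First nonzero coordinate |
| DAG coefficients | Inverses of four response matrices | One triangular system |
| Feedback model | A fifth inverse and a row rescaling | Substitution |
| Residual laws | Separate orthogonality calculation | Equation (1) |
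| Connected graphs | Block inversion | Counting |

## 3 Contrast factors and noiseless equations

### 3.1 One criterion for acyclic and cyclic models

Say that a vector $z$ *solves $B$ off $j$* when

$$
z_i=\sum_h B_{ih}z_h\qquad\text{for every } i\ne j. \tag{2}
$$

These are the structural equations with the errors set to zero and equation $j$ omitted. Equivalently, $(Wz)_{-j}=0$.

**Proposition 1. Factor criterion.** Suppose $\Sigma_j-\Sigma_0=q(fg^\top+gf^\top)$ with $q\ne0$. A matrix $B$ satisfies (1) at $j$ if and only if $f$ or $g$ solves $B$ off $j$.

**Proof.** The block in (1) is symmetric, so it vanishes exactly when its quadratic form does. That form is

$$
y\longmapsto 2q\,\{y^\top(Wf)_{-j}\}\,\{y^\top(Wg)_{-j}\}.
$$

A product of two real polynomials is identically zero exactly when one of them is. ∎

### 3.2 Order from the first nonzero coordinate

**Proposition 2. Leading target.** Fix a topological order of an acyclic $B$. If $z\ne0$ solves $B$ off $j$, then $j$ is the first nonzero coordinate of $z$, and $Wz=z_j\mathbf e_j$.

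**Proof.** Let $i$ be the first nonzero coordinate. Its parents come earlier, so $(Bz)_i=0\ne z_i$. By (2), $i=j$. Hence $(Wz)_j=z_j$, and the other entries of $Wz$ vanish by (2). ∎

## 4 Complete support and a feedback model without the shortcut

Each of the three contrasts below offers two factors. Their zero patterns force a topological order and exclude one factor at v. The remaining choices enter the same six equations and can be handled together.

Use coordinates $(u,x,v,w)$ and parameters

$$
a,b,c,k,l>0,\qquad e<0,\qquad k>c,\qquad kl<1,\qquad s\ge0.
$$

The factors, written $a_j$ and $v_j$ in [1], are

$$
\begin{aligned}
f_u&=(1,a,ac,abc+s)^\top, & g_u&=(1,a,ac,eac)^\top,\\
f_x&=(0,1,c,bc)^\top, & g_x&=(0,1,k,ek)^\top,\\
f_v&=(0,0,1,b)^\top, & g_v&=(0,l,1,e)^\top.
\end{aligned} \tag{3}
$$

The targets are u, x and v. Take any positive-definite covariances with

$$
\Sigma_j-\Sigma_0=q_j(f_jg_j^\top+g_jf_j^\top),\qquad q_j\ne0. \tag{4}
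$$

Li takes $\Sigma_0=I$ and scales each contrast to have maximum absolute row sum $3/4$. All covariance eigenvalues then lie in $[1/4,7/4]$, so (4) includes that family. It also includes the general baselines of [1, Corollary 2].

**Theorem 1. Complete support, feedback and residual laws ([1, Theorem 2]).** The experiments (3)–(4) have the following properties.

1. Exactly two compatible DAGs give w at most two parents. Their coefficients are
$$B_{xu}=a,\qquad B_{vx}=c,\qquad B_{wv}=b,\qquad B_{wu}\in\{s,(e-b)ac\},$$
with all other entries zero. For $s>0$, both have as support the chain together with u-to-w. For $s=0$, the chain is the only compatible DAG support of minimum size.
2. For every $s\ge0$, some compatible cyclic matrix is stable, has zero diagonal and has $B_{wu}=0$.
3. The w residual of that matrix, $R=X_w-eX_v$, has one law in all four cells. The pair $(X_u,R)$ has one law in cells $0$, x and v.

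**Proof.** *Order.* Let $B$ be a compatible DAG with a topological order. By Proposition 1, one factor at each target $j$ solves $B$ off $j$. By Proposition 2, $j$ precedes the other nonzero coordinates of that factor.

Neither u factor has a zero entry, so u is first. Both x factors are nonzero at v and w, so x is second. Both v factors are nonzero at w, so v is third. Thus $B$ is strictly lower triangular. The factor at v must be $f_v$, because $g_v$ is nonzero at the earlier node x.

*Coefficients.* The available factors at u, x and v can now be written

$$
(1,a,ac,abc+\tau)^\top,\qquad(0,1,\gamma,b\gamma+t)^\top,\qquad(0,0,1,b)^\top,
$$

where

$$
\tau\in\{s,(e-b)ac\},\qquad(\gamma,t)\in\{(c,0),\ (k,(e-b)k)\}. \tag{5}
$$

For strictly lower triangular $B$, the equations (2) that precede the target read $0=0$. The other six are

$$
\begin{array}{llll}
\text{target } v: & b=B_{wv}, & & \\
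\text{target } x: & \gamma=B_{vx}, & b\gamma+t=B_{wx}+\gamma B_{wv}, & \\
\text{target } u: & a=B_{xu}, & ac=B_{vu}+aB_{vx}, & abc+\tau=B_{wu}+aB_{wx}+acB_{wv}.
\end{array}
$$

Read in this order, each equation determines one new entry. The solution is

$$
B=\begin{pmatrix}
0&0&0&0\\
a&0&0&0\\
a(c-\gamma)&\gamma&0&0\\
\tau-at&t&b&0
\end{pmatrix}. \tag{6}
$$

Since Proposition 1 is an equivalence, the compatible DAGs are exactly the four matrices (5)–(6).

If $(\gamma,t)=(k,(e-b)k)$, then w has three parents, because $b>0$, $t<0$ and

$$
\tau-at\ \ge\ (e-b)ac-(e-b)ak=(b-e)a(k-c)>0. \tag{7}
$$

The two-parent bound therefore leaves $(\gamma,t)=(c,0)$, which is the chain with shortcut coefficient $\tau$. For $s>0$, both values of $\tau$ are nonzero. For $s=0$, the chain itself is compatible, and every matrix (6) contains its three edges. This proves part 1.

*Feedback.* Let $B^\circ$ be the coefficient matrix of

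$$
\begin{aligned}
X_u&=\epsilon_u, & X_x&=a(1-lc)X_u+lX_v+\epsilon_x,\\
X_w&=eX_v+\epsilon_w, & X_v&=a(c-k)X_u+kX_x+\epsilon_v.
\end{aligned} \tag{8}
$$

It has zero diagonal, a cycle between x and v, and no shortcut. It is block triangular with blocks $\{u\},\{x,v\},\{w\}$. Its eigenvalues are $0,0,\pm\sqrt{kl}$, so it is stable.

Each $z=g_j$ solves $B^\circ$ off $j$. All three satisfy $z_w=ez_v$. The vector $g_x$ has $z_u=0$ and $z_v=kz_x$, while $g_v$ has $z_u=0$ and $z_x=lz_v$. For $g_u$, the x and v equations are the identities $a=a(1-lc)+lac$ and $ac=a(c-k)+ka$. Proposition 1 gives part 2.

*Residual laws.* In (8), $(X_u,R)=(\epsilon_u,\epsilon_w)$. By (1), the untargeted errors keep their joint control law. No cell targets w, and cells x and v target neither u nor w. This proves part 3. ∎

**Corollary 1. Shortcut without a parent bound ([1, Corollary 1]).** Over all compatible DAGs, $B_{wu}$ takes the values

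$$
s,\qquad(e-b)ac,\qquad s+(b-e)ak,\qquad(b-e)a(k-c).
$$

For $s>0$, every compatible DAG contains u-to-w.

These are the values of $\tau-at$ in (6). The second is negative, and the last two are positive by (7).

### 4.1 Downstream extensions

Add a set $N$ of nodes with a strictly lower triangular coefficient matrix $D$. Let the vector $d$ hold the coefficients from w into $N$. For a core matrix $B$ and a core vector $z$, define

$$
B^+=\begin{pmatrix}B&0\\ d\,\mathbf e_w^\top&D\end{pmatrix},\qquad
z^+=\begin{pmatrix}z\\ z_w(I-D)^{-1}d\end{pmatrix}. \tag{9}
$$

Every node is now a target. At $j\in\{u,x,v\}$ the factors are $f_j^+$ and $g_j^+$. At w, both factors equal $\mathbf e_w^+$. At $j\in N$, both are zero on the core and equal $(I-D)^{-1}\mathbf e_j$ on $N$. Take any positive-definite covariances of the form (4) with these factors. This includes Li's connected family, whose norm bounds on $D$ and $d$ serve to control the covariance spectra.

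**Theorem 2. Downstream support ([1, Theorem 3]).** The compatible DAGs are exactly the four matrices $B^+$ with $B$ given by (5)–(6). Two of them give w at most two parents. These differ only in the shortcut coefficient, which is $s$ or $(e-b)ac$, so they share their complete support when $s>0$. The matrix $(B^\circ)^+$ is compatible and stable, with zero diagonal and no shortcut.

Each core model extends by substitution. Conversely, a choice of factors determines a DAG when all nodes are targeted, and only four choices are possible. Appendix A gives both steps.

## 5 Discussion

The identification theorem rests on one fact about products of linear forms. That fact turns a quadratic condition on $B$ into a choice between two linear conditions, before any assumption on the graph is made. Acyclic and cyclic models can therefore be checked in the same way.

The proof also shows the role of each inequality. The entry $l>0$ excludes $g_v$ from every DAG. The conditions $e<0$ and $k>c$ give the signs in (7) and Corollary 1. The bound $kl<1$ is needed only for the feedback model. All statements here concern population covariances. The decision algorithms and finite-sample certificates in [1] are separate results that we do not revisit.

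## Impact Statement

This paper simplifies the proof of a known identification result and uses no data. Its conclusions depend on acyclicity and on the invariance (1), both of which need justification in any application.

## Appendix A. Downstream construction and counting proof

### A.1 Extending the core models

Let $B$ be $B^\circ$ or one of the four matrices (6). The definitions (9) give

$$
(I-B^+)z^+=\begin{pmatrix}(I-B)z\\0\end{pmatrix},\qquad
(I-B^+)\begin{pmatrix}0\\(I-D)^{-1}\mathbf e_j\end{pmatrix}=\begin{pmatrix}0\\ \mathbf e_j\end{pmatrix}\quad(j\in N).
$$

By the first identity, $z^+$ solves $B^+$ off $j$ whenever $z$ solves $B$ off $j$. This covers targets u, x and v. It also covers w, since $B\mathbf e_w=0$ for all five matrices. The second identity covers the targets in $N$. Proposition 1 therefore gives (1) at every target.

The eigenvalues of $B^+$ are those of $B$ together with zeros from $D$. Hence $B^+$ is stable and compatible. It has zero diagonal, keeps the parents and incoming coefficients of w, and is acyclic whenever $B$ is.

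### A.2 Counting the compatible DAGs

Let $\widetilde B$ be any compatible DAG on the enlarged node set. By Proposition 1, each node $j$ has a factor $z^{(j)}$ that solves $\widetilde B$ off $j$. Every factor has entry one at its own target, so Proposition 2 gives $(I-\widetilde B)z^{(j)}=\mathbf e_j$ for all $j$. The chosen factors thus form a basis on which the action of $I-\widetilde B$ is known. They determine $\widetilde B$.

Both factors at x are nonzero at v, so Proposition 2 places x before v. Since $g_v^+$ is nonzero at x, the same proposition excludes it. There remain two choices at u, two at x and one at every other node. At most four DAGs are therefore compatible, and Section A.1 supplies four distinct ones. By (7), the two-parent bound keeps exactly those with $(\gamma,t)=(c,0)$. This proves Theorem 2. ∎
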